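\documentclass[oneside]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf A Short Proof of the Universal Approximation Theorem\\ for the LS-Net Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear parametric partial differential equation can be solved by minimizing its residual over the span of the outputs of a neural network. Baharlouei, Taylor, Uriarte, and Pardo introduced this method, called LS-Net, and showed that it can reach any accuracy in mean square over the parameters. Their proof combines the spectral theory of a trace-class operator, a universal approximation theorem in Sobolev spaces, and a perturbation estimate for a basis. This work gives an elementary proof in two short steps. Differentiating a neuron with respect to its weights shows that the neurons span a dense subspace. A finite cover of the parameter space then selects the neurons that form the network. No result on neural networks is assumed, and the resulting bounds are uniform in the parameter.
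\end{abstract}

\section{Introduction}\label{sec:intro}
Parametric Partial Differential Equations (PDEs) describe systems whose coefficients or data range over a prescribed set. In design and in inverse problems, the same equation has to be solved for many parameter values. It is therefore useful to have one finite-dimensional space that approximates all the solutions.

Classical ways of building such a space include reduced basis methods \cite{RHP} and the Proper Generalized Decomposition \cite{CLC}. Neural Networks (NNs) provide another. DeepONet \cite{Lu} learns both the basis functions and their coefficients. Extreme learning machines use hidden neurons as basis functions and obtain the coefficients by least squares (LS) \cite{DL}, while GPT-PINN \cite{CK} uses networks trained at finitely many parameter values. In the LS-Net method of Baharlouei, Taylor, Uriarte, and Pardo \cite{LSNet}, the basis functions are the outputs of one NN, and the coefficients minimize the residual. The method has since been extended to transmission problems with singularities \cite{ReCoNN}.

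The main theoretical result on LS-Net is a universal approximation theorem \cite[Theorem 2.2]{LSNet}. Its original proof, the only one we know of, has three stages. First, the second-moment operator of the solutions is defined as a Bochner integral and shown to be of trace class, and its leading eigenvectors are selected. Second, these eigenvectors are approximated by an NN through the theorem of Hornik, Stinchcombe, and White \cite{HSW}. Third, the effect of this perturbation is estimated by bounding the expansion coefficients. Related results for function encoders \cite[Theorem 1]{ITT} and for encoder--decoder architectures \cite[Section 3.1.4]{GF} also choose a basis first and then replace its members by nearby functions.

In this work, we choose the space among spans of neurons from the start. The first and third stages then disappear: there is no operator to diagonalize, no basis to perturb, and no coefficient to bound. A finite subcover and one chain of inequalities take their place. We also replace the appeal to \cite{HSW} by a direct argument of a few lines. Apart from elementary analysis, the proof uses only the density of smooth functions in the Sobolev spaces of a Lipschitz domain.

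The ingredients are classical, and our contribution is to show that they suffice. Producing monomials by differentiating with respect to the weights is the argument of Leshno, Lin, Pinkus, and Schocken \cite{LLPS}; see also \cite{Mhaskar,Pinkus99}. Finite covers are the usual reason why the Kolmogorov widths of a compact set tend to zero \cite{Pinkus85}, and they are close in spirit to the use of snapshots in \cite{CK,RHP}. The chain of inequalities is a quasi-optimality estimate of C\'ea--Babu\v{s}ka type \cite{Babuska,Cea}.

Section \ref{sec:method} gives the setting and states the theorem. Section \ref{sec:model} shows by an example why the proof compares residuals rather than errors, and Section \ref{sec:concl} concludes. The complete proof is in the Appendix and depends only on Section \ref{sec:method}.

\section{Methodology}\label{sec:method}
We recall from \cite{LSNet} the parametric problem, the LS-Net solution, and the class of networks.

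\subsection{Parametric residual minimization}\label{sec:setting}
Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain, let $k\in\mathbb{N}$, and set $\mathbb{U}=\mathbb{V}=H^k(\Omega)$. Let $\mathbb{P}$ be a compact topological space with a probability measure $\mu$. For each $p\in\mathbb{P}$, we are given a linear operator $\mathscr{B}^p:\mathbb{U}\to\mathbb{V}^*$, a functional $l^p\in\mathbb{V}^*$, and a solution $\mathfrak{u}^p\in\mathbb{U}$ of
\begin{equation}\label{eq:pde}
\mathscr{B}^p\mathfrak{u}^p=l^p.
\end{equation}
The hypotheses are the following.
\begin{itemize}
\item (Continuous dependence) The map $p\mapsto\mathfrak{u}^p\in\mathbb{U}$ is continuous and $\mu$-measurable.
\item (Boundedness and weak coercivity) There are constants $0<\gamma\le\vartheta<\infty$ such that
\[
\gamma\|u\|_{\mathbb{U}}\le\|\mathscr{B}^pu\|_{\mathbb{V}^*}\le\vartheta\|u\|_{\mathbb{U}},\qquad \forall u\in\mathbb{U},\ \forall p\in\mathbb{P}.
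\]
\end{itemize}
The second hypothesis is the pair of inf-sup and sup-sup conditions of \cite{LSNet}, written with the dual norm. Applying it to $u-\mathfrak{u}^p$ and using \eqref{eq:pde} gives
\begin{equation}\label{eq:equiv}
\gamma\|u-\mathfrak{u}^p\|_{\mathbb{U}}\le\|\mathscr{B}^pu-l^p\|_{\mathbb{V}^*}\le\vartheta\|u-\mathfrak{u}^p\|_{\mathbb{U}},\qquad \forall u\in\mathbb{U},\ \forall p\in\mathbb{P}.
\end{equation}

\subsection{LS-Net method}
An NN with weights and biases $\alpha$ and outputs $\mathbf{u}^\alpha=(u_1^\alpha,\dots,u_N^\alpha)$ defines the trial space $\mathbb{U}^\alpha=\operatorname{span}\{u_n^\alpha\}_{n=1}^N$. The LS-Net solution is
\begin{equation}\label{eq:ls}
u^{p,\alpha}=\mathbf{c}^{p,\alpha}\cdot\mathbf{u}^\alpha,\qquad
\mathbf{c}^{p,\alpha}\in\operatorname*{arg\,min}_{\mathbf{c}\in\mathbb{R}^N}\|\mathscr{B}^p(\mathbf{c}\cdot\mathbf{u}^\alpha)-l^p\|_{\mathbb{V}^*}^2.
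\end{equation}
This finite-dimensional LS problem always has a solution. Since $\mathscr{B}^p$ is injective, $u^{p,\alpha}$ is unique, and so is $\mathbf{c}^{p,\alpha}$ when the outputs are linearly independent. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:main}
Assume the hypotheses of Section \ref{sec:setting}. Given $\epsilon>0$, one can find $N\in\mathbb{N}$ and a fully-connected feed-forward sigmoid network $\mathbf{u}^\alpha:\Omega\to\mathbb{R}^N$, with linearly independent outputs, such that
\begin{equation}\label{eq:sup}
\sup_{p\in\mathbb{P}}\|u^{p,\alpha}-\mathfrak{u}^p\|_{\mathbb{U}}^2<\epsilon,\qquad
\sup_{p\in\mathbb{P}}\|\mathscr{B}^pu^{p,\alpha}-l^p\|_{\mathbb{V}^*}^2<\epsilon.
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\int_{\mathbb{P}}\|u^{p,\alpha}-\mathfrak{u}^p\|_{\mathbb{U}}^2\,d\mu(p)<\epsilon,\qquad
\int_{\mathbb{P}}\|\mathscr{B}^pu^{p,\alpha}-l^p\|_{\mathbb{V}^*}^2\,d\mu(p)<\epsilon.
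\end{equation}
\end{theorem}

The bounds \eqref{eq:mean} are the conclusion of \cite[Theorem 2.2]{LSNet}, where the two integrands are tacitly taken to be measurable. The bounds \eqref{eq:sup} involve no measurability, so without that convention \eqref{eq:mean} still holds for the upper integrals.

\subsection{Neural network architecture}
Let $\sigma(t)=1/(1+e^{-t})$, applied to vectors component by component. A network of depth $K$ is given by
\[
L_0=x,\qquad L_j=\sigma(A_jL_{j-1}+\mathbf{b}_j)\quad(1\le j\le K),\qquad \mathbf{u}^\alpha(x)=L_K.
\]
As $\mathbb{U}$ carries no boundary conditions, we take the optional cut-off and regularity factors of \cite{LSNet} equal to one. We call a function
\[
x\mapsto\sigma(a\cdot x+b),\qquad a\in\mathbb{R}^d,\ b\in\mathbb{R},
\]
a \emph{neuron}. Any finite list of neurons is the output vector of a network with $K=1$: their weights are the rows of $A_1$, and their biases are the entries of $\mathbf{b}_1$. These are the networks used in the proof. Under the convention that a network ends with an affine layer, one appends the identity map. Remark \ref{rem:depth} shows that any other depth can also be prescribed.

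\section{Model Problem}\label{sec:model}
The LS-Net solution need not be the element of $\mathbb{U}^\alpha$ closest to $\mathfrak{u}^p$. To see this, take $\Omega=(0,1)$, $k=1$, $\mathbb{P}=[0,1]$, and the convection--diffusion--reaction problem
\[
\langle\mathscr{B}^pu,v\rangle=\int_0^1(u'v'+uv+p\,u'v)\,dx,\qquad
\langle l^p,v\rangle=\int_0^1(v'+xv+pv)\,dx.
\]
The hypotheses hold with $\gamma=1/2$, $\vartheta=2$, and $\mathfrak{u}^p(x)=x$. Let $\mathbb{U}^\alpha$ be the space of constants, which is spanned by a neuron with $a=0$. The Riesz representative of $\mathscr{B}^p1$ is the function $1$. Hence the normal equation for the constant $c=u^{p,\alpha}$ is $\langle\mathscr{B}^pc-l^p,1\rangle=0$, which gives $c=\frac12+p$. Its squared error is $\frac{13}{12}+p^2$, whereas that of the constant $\frac12$ is $\frac{13}{12}$.

The final estimate in the appendix of \cite{LSNet} begins by bounding the squared error of $u^{p,\alpha}$ by that of another element of $\mathbb{U}^\alpha$. By the example, such a comparison does not follow from \eqref{eq:ls} alone. It becomes valid with a factor $(\vartheta/\gamma)^2$, which does not affect the theorem. The chain \eqref{eq:chain} below accounts for this factor.

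\section{Conclusions}\label{sec:concl}
The universal approximation theorem for LS-Net follows from two facts: the neurons span a dense subspace, and the parameter space is compact. The network only has to supply enough neurons, because the LS solver does at least as well, in the residual norm, as any combination of them. This gives uniform bounds, and hence one network that serves every probability measure $\mu$.

Like the original theorem, ours gives no rate in $N$ and does not address training or quadrature. The spectral argument of \cite{LSNet} additionally describes the subspace of a given dimension that is best in mean square. That description is of independent interest, but the theorem does not require it.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: Universal Approximation Theorem for the LS-Net method}

Write $H=H^k(\Omega)$, and let $S\subset H$ be the set of finite linear combinations of neurons.

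We use the standard fact that \emph{polynomials are dense in $H$}, and recall its proof by Weierstrass's method. On a bounded Lipschitz domain, the restrictions of functions $f\in C_c^\infty(\mathbb{R}^d)$ are dense in $H^k(\Omega)$ \cite[Theorem 3.22]{AF}. The convolutions of such an $f$ with Gaussian densities of variance tending to zero converge to $f$ uniformly, together with each derivative. Each convolution is an entire function, so its Taylor polynomials converge to it, together with each derivative, uniformly on bounded sets.

\begin{proposition}\label{prop:dense}
The subspace $S$ is dense in $H$.
\end{proposition}

\begin{proof}
We argue as in \cite{LLPS,Pinkus99}. Fix $b\in\mathbb{R}$. For a multi-index $\beta$ and $a\in\mathbb{R}^d$, set
\[
f_{\beta,a}(x):=\partial_a^\beta\,\sigma(a\cdot x+b)=x^\beta\sigma^{(|\beta|)}(a\cdot x+b).
\]
We claim that $f_{\beta,a}$ belongs to the closure $\overline S$ for all $a$. This is clear for $\beta=0$. If it holds for $\beta$, and $e_i$ is a coordinate vector, then for $h\ne0$ the subspace $\overline S$ contains
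\[
\frac{f_{\beta,a+he_i}-f_{\beta,a}}{h}=\int_0^1f_{\beta+e_i,\,a+the_i}\,dt.
\]
Since $f_{\beta+e_i,a}(x)$ is smooth in $(a,x)$ and $\overline\Omega$ is compact, the right-hand side tends to $f_{\beta+e_i,a}$ in $C^k(\overline\Omega)$, and hence in $H$, as $h\to0$. The claim follows by induction.

Taking $a=0$ gives $\sigma^{(|\beta|)}(b)\,x^\beta\in\overline S$ for every $b$. As $\sigma$ is not a polynomial, $\sigma^{(|\beta|)}(b)\neq0$ for some $b$. Thus $\overline S$ contains every monomial, and so $\overline S=H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\delta>0$ with $\vartheta^2\delta^2\max\{1,\gamma^{-2}\}<\epsilon$. The sets
\[
\{p\in\mathbb{P}:\|s-\mathfrak{u}^p\|_H<\delta\},\qquad s\in S,
\]
are open by continuity, and they cover $\mathbb{P}$ by Proposition \ref{prop:dense}. By compactness, those corresponding to finitely many $s_1,\dots,s_J\in S$ already cover $\mathbb{P}$. These functions are combinations of finitely many neurons. Take a maximal linearly independent subfamily of those neurons as the outputs of $\mathbf{u}^\alpha$, so that $s_1,\dots,s_J\in\mathbb{U}^\alpha$.

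Given $p\in\mathbb{P}$, pick $j$ with $\|s_j-\mathfrak{u}^p\|_H<\delta$. Using \eqref{eq:equiv}, the minimality in \eqref{eq:ls}, and \eqref{eq:equiv} again, we obtain
\begin{equation}\label{eq:chain}
\gamma\|u^{p,\alpha}-\mathfrak{u}^p\|_H
\le\|\mathscr{B}^pu^{p,\alpha}-l^p\|_{\mathbb{V}^*}
\le\|\mathscr{B}^ps_j-l^p\|_{\mathbb{V}^*}
\le\vartheta\|s_j-\mathfrak{u}^p\|_H.
\end{equation}
The last term is less than $\vartheta\delta$, which proves \eqref{eq:sup}. Since $\mu(\mathbb{P})=1$, \eqref{eq:mean} follows.
\end{proof}

The next two remarks are extensions and are not needed for the theorem.

\begin{remark}\label{rem:depth}
The depth $K\ge2$ can be prescribed. Take $A_j=I$ and $\mathbf{b}_j=0$ for $j<K$. The first $K-1$ layers then form a smooth diffeomorphism $\Phi$ from $\mathbb{R}^d$ onto a bounded open cube $Q$, and the available outputs are $\sigma(a\cdot\Phi(x)+b)$. The induction above shows that their closed span contains $q\circ\Phi$ for every polynomial $q$. If $f\in C_c^\infty(\mathbb{R}^d)$, then $f\circ\Phi^{-1}\in C_c^\infty(Q)$ is the limit in $C^k(\overline Q)$ of polynomials $q_m$, and the chain rule gives $q_m\circ\Phi\to f$ in $H$. The span is therefore dense, and the proof of Theorem \ref{thm:main} applies unchanged.
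\end{remark}

\begin{remark}
For \eqref{eq:mean} alone, compactness and continuity can be dropped, provided that $p\mapsto\mathfrak{u}^p$ is measurable and $\int_{\mathbb{P}}\|\mathfrak{u}^p\|_H^2\,d\mu(p)<\infty$. Since $H$ is separable, $S$ contains a sequence $s_1=0,s_2,s_3,\dots$ that is dense in $H$. For the network built from $s_1,\dots,s_J$, the chain \eqref{eq:chain} holds for every $j\le J$. The function $\min_{j\le J}\|s_j-\mathfrak{u}^p\|_H^2$ is at most $\|\mathfrak{u}^p\|_H^2$ and tends to zero for each $p$ as $J\to\infty$. Dominated convergence gives \eqref{eq:mean} for all large $J$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AF}
R.~A. Adams and J.~J.~F. Fournier.
\newblock {\em Sobolev Spaces}, second edition.
\newblock Academic Press, 2003.

\bibitem{Babuska}
I.~Babu\v{s}ka.
\newblock Error-bounds for finite element method.
\newblock {\em Numerische Mathematik}, 16(4):322--333, 1971.

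\bibitem{ReCoNN}
S.~Baharlouei, J.~Taylor, and D.~Pardo.
\newblock A least-squares-based regularity-conforming neural networks (LS-ReCoNNs) for solving parametric transmission problems.
\newblock {\em arXiv:2603.09663}, 2026.

\bibitem{LSNet}
S.~Baharlouei, J.~M. Taylor, C.~Uriarte, and D.~Pardo.
\newblock A least-squares-based neural network (LS-Net) for solving linear parametric PDEs.
\newblock {\em arXiv:2410.15089}, 2024.

\bibitem{Cea}
J.~C\'ea.
\newblock Approximation variationnelle des probl\`emes aux limites.
\newblock {\em Annales de l'Institut Fourier}, 14(2):345--444, 1964.

\bibitem{CK}
Y.~Chen and S.~Koohy.
\newblock GPT-PINN: Generative pre-trained physics-informed neural networks toward non-intrusive meta-learning of parametric PDEs.
\newblock {\em arXiv:2303.14878}, 2023.

\bibitem{CLC}
F.~Chinesta, P.~Ladeveze, and E.~Cueto.
\newblock A short review on model order reduction based on proper generalized decomposition.
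\newblock {\em Archives of Computational Methods in Engineering}, 18(4):395--404, 2011.

\bibitem{DL}
S.~Dong and Z.~Li.
\newblock Local extreme learning machines and domain decomposition for solving linear and nonlinear partial differential equations.
\newblock {\em Computer Methods in Applied Mechanics and Engineering}, 387:114129, 2021.

\bibitem{GF}
J.~G\"odeke and P.~Fernsel.
\newblock New universal operator approximation theorem for encoder-decoder architectures.
\newblock {\em arXiv:2503.24092}, 2025.

\bibitem{HSW}
K.~Hornik, M.~Stinchcombe, and H.~White.
\newblock Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks.
\newblock {\em Neural Networks}, 3(5):551--560, 1990.

\bibitem{ITT}
T.~Ingebrand, A.~J. Thorpe, and U.~Topcu.
\newblock Function encoders: A principled approach to transfer learning in Hilbert spaces.
\newblock {\em arXiv:2501.18373}, 2025.

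\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
\newblock Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\newblock {\em Neural Networks}, 6(6):861--867, 1993.

\bibitem{Lu}
L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis.
\newblock Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators.
\newblock {\em Nature Machine Intelligence}, 3(3):218--229, 2021.

\bibitem{Mhaskar}
H.~N. Mhaskar.
\newblock Neural networks for optimal approximation of smooth and analytic functions.
\newblock {\em Neural Computation}, 8(1):164--177, 1996.

\bibitem{Pinkus85}
A.~Pinkus.
\newblock {\em $n$-Widths in Approximation Theory}.
\newblock Springer, 1985.

\bibitem{Pinkus99}
A.~Pinkus.
\newblock Approximation theory of the MLP model in neural networks.
\newblock {\em Acta Numerica}, 8:143--195, 1999.

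\bibitem{RHP}
G.~Rozza, D.~B.~P. Huynh, and A.~T. Patera.
\newblock Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations.
\newblock {\em Archives of Computational Methods in Engineering}, 15(3):229--275, 2008.

\end{thebibliography}
\end{document}
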